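\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\textnormal{D}}
\newcommand{\Ch}{\textnormal{C}}
\newcommand{\Ex}{\textnormal{E}}

\begin{document}

\title{A Coin-Toss Proof of the Error Exponents for\\ Privacy against a Hypothesis Testing Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Oechtering, and G\"und\"uz characterized the error exponent of a Neyman-Pearson adversary, who observes data distorted under an average constraint, by a Kullback-Leibler divergence rate. A short, self-contained proof of their theorem is given. If the distortion budget has any slack under the alternative hypothesis, a single coin toss lets the data holder imitate the null hypothesis with constant probability, and both sides of the theorem are zero. For the usual distortion measures this covers every positive budget. In general at most one budget remains. It is settled by the weak law of large numbers and a second coin toss, which also closes a gap in the original argument. The Bayesian theorem and the smart meter versions of both theorems are proved by the same means.
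\end{abstract}

\section{Introduction}
A user who shares a long data record may also reveal which distribution generated it. In the model of Li, Oechtering, and G\"und\"uz \cite{log19}, a management unit (MU) distorts the record online, and an informed adversary (AD) performs a binary hypothesis test on the result. Their main theorem \cite[Theorem 1]{log19} identifies the optimal type II error exponent, as the permitted type I error tends to one, with a divergence rate $\theta(s)$, where $s$ is the distortion budget. Its Bayesian companion is \cite[Theorem 4]{log19}.

The problem first appeared for smart meters in \cite{log17}, and a Bayesian privacy-utility variant is studied in \cite{lo18}. Distortion constraints that hold for every realization are considered in \cite{tmb18}, while adaptive choices from fixed convex sets of distributions are considered in \cite{bhlp}. We know of no proof of the main theorem other than those of its authors. The proof in \cite{log19} combines subadditivity and Fekete's lemma, Stein's lemma, an interpolation between block lengths, and a threshold test whose type I error depends on the block length.

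The proof below differs in three respects. i) Apart from at most one value of $s$, it replaces all of these steps by one policy, which shows that the theorem reads $0=0$. ii) At the remaining value, where $\theta(s)$ can be positive, its only external tool is the weak law of large numbers. iii) It controls the type I error uniformly in the block length, which the argument in \cite{log19} needs but does not establish (Remark \ref{rem:gap}).

Several ingredients are borrowed. That a constraint in expectation can be exploited by spending unevenly across realizations is familiar from channel coding \cite{pol10} and distributed testing \cite{sw20,bsw26}. Mixing with an i.i.d.\ law to cap a likelihood ratio, and then bounding the divergence by splitting at a threshold, is a device used for the generalized quantum Stein's lemma in \cite{hy24}. At the exceptional budget we keep the block repetition and the use of a threshold test from \cite{log19}, and we write out the standard changes of measure behind the theorems of Stein and Chernoff \cite[Ch.~11]{ct06}.

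Throughout, logarithms are natural, $X^n=(X_1,\dots,X_n)$, $P^{\otimes l}$ is the $l$-fold product of a pmf $P$, and $\KL(\cdot\|\cdot)$ is the Kullback-Leibler divergence. Inequalities between pmfs are pointwise.

\section{System Model}
The model is that of \cite{log19}. The hypothesis $H\in\{h_0,h_1\}$ has priors $0<p_0\le p_1<1$. Under $h_j$, the data $X_i$ are i.i.d.\ with pmf $p_{X|h_j}$ on a finite alphabet $\mathcal X$. It is assumed that $\KL(p_{X|h_0}\|p_{X|h_1})<\infty$, that is,
\begin{equation}
p_{X|h_0}(x)>0\ \Longrightarrow\ p_{X|h_1}(x)>0.
\label{eq:ac}
\end{equation}
A policy releases letters $Y_i$ from a finite alphabet $\mathcal Y$ according to kernels $p_{Y_i|X^i,Y^{i-1},H}$. Let $d:\mathcal X\times\mathcal Y\to[0,\infty)$ be a distortion measure with maximum $d_{\max}$. An $n$-slot policy is \emph{admissible} if
\begin{equation}
\Ex\left[\left.\frac1n\sum_{i=1}^n d(X_i,Y_i)\right|h_j\right]\le s,\qquad j=0,1.
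\label{eq:dist}
\end{equation}
We then also call $(P,Q)=(p_{Y^n|h_0},p_{Y^n|h_1})$ an admissible pair.

We will describe policies that compute $Y_i$ from $X^i$, $H$, and a private random seed. These belong to the model: given $H$, the letter $X_i$ is independent of $(X^{i-1},Y^{i-1})$, so by the chain rule the induced kernels $p_{Y_i|X^i,Y^{i-1},H}$ reproduce the joint law of $(X^n,Y^n)$.

Call $y$ \emph{nearest} to $x$ if it minimizes $d(x,\cdot)$. Fix a nearest letter $f(x)$ for each $x$, and let
\begin{equation*}
s_j\triangleq\Ex[d(X,f(X))|h_j],\qquad j=0,1.
\end{equation*}
This is the least possible distortion under $h_j$. Admissible policies therefore exist exactly when $s\ge\max\{s_0,s_1\}$, which we assume so that the problem is defined. If every $x$ can be released at no cost, as for Hamming or squared error distortion with $\mathcal Y\supseteq\mathcal X$, then $s_0=s_1=0$.

\section{Data Management against a Neyman-Pearson Adversary}
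The type II error probability that the MU can force is
\begin{equation*}
\beta(n,\varepsilon,s)\triangleq\sup_{(P,Q)}\ \min\{Q(\mathcal A):\mathcal A\subseteq\mathcal Y^n,\ P(\mathcal A^c)\le\varepsilon\},
\end{equation*}
where $(P,Q)$ ranges over admissible $n$-slot pairs. The divergence rate is
\begin{equation*}
\theta(s)\triangleq\inf_{k\ge1}\ \inf_{(P,Q)}\frac1k\KL(P\|Q),
\end{equation*}
where $(P,Q)$ ranges over admissible $k$-slot pairs. By (\ref{eq:ac}), the policy $Y_i=f(X_i)$ has finite divergence, so $\theta(s)<\infty$.

The two inequalities in the next theorem are \cite[Theorem 1]{log19}.

\begin{theorem}
\label{thm:np}
For every feasible $s$,
\begin{equation}
\limsup_{n\to\infty}\frac1n\log\frac1{\beta(n,\varepsilon,s)}\le\theta(s),\qquad\forall\varepsilon\in(0,1),
\label{eq:upper}
\end{equation}
and
\begin{equation}
\lim_{\varepsilon\to1}\liminf_{n\to\infty}\frac1n\log\frac1{\beta(n,\varepsilon,s)}\ge\theta(s).
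\label{eq:lower}
\end{equation}
If $s>s_1$, both sides of (\ref{eq:upper}) and (\ref{eq:lower}) are zero.
\end{theorem}

\begin{IEEEproof}[Proof for $s>s_1$]
Choose $\eta\in(0,1)$ with $s_1+\eta d_{\max}\le s$. Under $h_0$, release $f(X_i)$. Under $h_1$, toss one coin before the first slot. With probability $1-\eta$, release $f(X_i)$ throughout. With probability $\eta$, release $f(\tilde X_i)$ throughout, where the MU draws the $\tilde X_i$ i.i.d.\ from $p_{X|h_0}$. This policy is admissible for every $n$, and
\begin{equation}
Q\ge\eta P.
\label{eq:dom}
\end{equation}
Hence $n\theta(s)\le\KL(P\|Q)\le\log(1/\eta)$ and $\beta(n,\varepsilon,s)\ge\eta(1-\varepsilon)$ for every $n$. So $\theta(s)$ and the error exponent are both zero.
\end{IEEEproof}

When $s_1=0$, this proves the theorem for all $s>0$. For a general distortion measure, only $s=s_1$ is left.

\begin{IEEEproof}[Proof for $s=s_1$]
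\emph{Upper bound.} Let $r>\theta(s)$, and take an admissible $k$-slot policy with divergence less than $kr$. Run it independently on $\lfloor n/k\rfloor$ blocks, and release $f(X_i)$ in the remaining slots. The resulting pair $(P,Q)$ is admissible. Under $P$, the variable $\log(P/Q)$ is a sum of $\lfloor n/k\rfloor$ i.i.d.\ terms with mean less than $kr$, plus a remainder that is bounded by (\ref{eq:ac}). By the weak law of large numbers, $\mathcal T=\{P\le e^{nr}Q\}$ satisfies $P(\mathcal T)\to1$. Every $\mathcal A$ with $P(\mathcal A^c)\le\varepsilon$ has
\begin{equation*}
Q(\mathcal A)\ge e^{-nr}P(\mathcal A\cap\mathcal T)\ge e^{-nr}(P(\mathcal T)-\varepsilon).
\end{equation*}
Letting $n\to\infty$ and then $r\downarrow\theta(s)$ gives (\ref{eq:upper}).

\emph{Lower bound.} Let $W$ be the memoryless rule that releases a uniformly chosen nearest letter. It meets the budget. Let $u$ be its single-slot output pmf under $h_1$, let $\mathcal B$ be the support of $u$, and put $M=\log(2/\min_{y\in\mathcal B}u(y))$. Two facts hold almost surely:
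\begin{itemize}
\item[(a)] under $h_1$, every admissible policy releases only letters of $\mathcal B$, since $s=s_1$ forces it to use nearest letters;
\item[(b)] under $h_0$, $f(X_i)\in\mathcal B$, by (\ref{eq:ac}).
\end{itemize}
We show that, for all $n$ and $\varepsilon\in(0,1)$,
\begin{equation}
\beta(n,\varepsilon,s)\le2e^{-nr},\qquad\text{where } r=\theta(s)-(1-\varepsilon)M.
\label{eq:finite}
\end{equation}
This implies (\ref{eq:lower}). We may assume $r\ge0$, as (\ref{eq:finite}) is trivial otherwise.

Take any admissible $n$-slot policy, with pair $(P,Q)$, and modify it. Under $h_0$, run it internally, but release $f(X_i)$ in place of any letter outside $\mathcal B$. This does not increase the distortion. Under $h_1$, toss one fair coin to choose between the given policy and $W$. The new pair $(P',Q')$ is admissible, and $Q'=(Q+u^{\otimes n})/2$. By (a) and (b), both $P'$ and $Q'$ vanish outside $\mathcal B^n$. On $\mathcal B^n$, we have $P'\ge P$ and $Q'\ge e^{-nM}$.

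Let $\mathcal A=\{y^n\in\mathcal Y^n:P'(y^n)\ge e^{nr}Q'(y^n)\}$. On the support of $P'$, the value of $\log(P'/Q')$ is at most $nM$ in $\mathcal A$ and at most $nr$ outside it. Thus
\begin{equation*}
n\theta(s)\le\KL(P'\|Q')\le nr+nM\,P'(\mathcal A),
\end{equation*}
which says that $P'(\mathcal A)\ge1-\varepsilon$. Since $Q'>0$ on $\mathcal A^c$, we have $\mathcal A^c\subseteq\mathcal B^n$. Therefore
\begin{equation*}
P(\mathcal A^c)\le P'(\mathcal A^c)\le\varepsilon,\qquad Q(\mathcal A)\le2Q'(\mathcal A)\le2e^{-nr},
\end{equation*}
and (\ref{eq:finite}) follows.
\end{IEEEproof}

The proof of the main theorem is now complete. The rest of the paper contains comments and companion results.

\begin{remark}
The budget $s=s_1$ does need its own argument. Take $\mathcal Y=\mathcal X$, $d(x,y)=1+\mathbf 1\{x\ne y\}$, and $s=1$. Then $Y^n=X^n$ is forced, $\theta(s)=\KL(p_{X|h_0}\|p_{X|h_1})$, and (\ref{eq:upper}) is the strong converse of Stein's lemma.
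\end{remark}

\begin{remark}
\label{rem:gap}
The proof of (\ref{eq:lower}) in \cite{log19} fixes $\delta'>0$ and works at the type I level
\begin{equation*}
\varepsilon'(n)=\sup_{(P,Q)}P\{\log(P/Q)<\KL(P\|Q)-\delta'\}.
\end{equation*}
Its last step \cite[(10)]{log19} appeals to monotonicity in $\varepsilon$, which requires $\varepsilon'(n)$ to stay away from one. This can fail. For binary Hamming distortion and $s=1$, every pair is admissible. Let $P$ and $Q$ be supported on two sequences, and give the first one mass $t$ and $te^{-1/t^2}$, respectively. As $t\to0$, the divergence tends to infinity, while $\log(P/Q)\le0$ with $P$-probability $1-t$. Hence $\varepsilon'(n)=1$ for every $n$. In the proof above, the fair coin prevents this by capping the likelihood ratio.
\end{remark}

\subsection*{Policies That Do Not Know the Hypothesis}
Let $\beta_{\rm M}$ and $\theta_{\rm M}$ be defined like $\beta$ and $\theta$, using only kernels that do not depend on $H$.

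\begin{corollary}
\label{cor:unaware}
If $s>\max\{s_0,s_1\}$, then for every $\varepsilon\in(0,1)$,
\begin{equation*}
\lim_{n\to\infty}\frac1n\log\frac1{\beta_{\rm M}(n,\varepsilon,s)}=\theta_{\rm M}(s)=0.
\end{equation*}
\end{corollary}

\begin{IEEEproof}
Choose $\eta\in(0,1)$ with $\max\{s_0,s_1\}+\eta d_{\max}\le s$, and toss the $\eta$-coin under both hypotheses. This leaves $P$ unchanged, so (\ref{eq:dom}) still holds.
\end{IEEEproof}

\begin{remark}
In this range, Corollary \ref{cor:unaware} implies \cite[Theorem 3]{log19}, which states that $\theta_{\rm M}(s)$ is at most the rate $\theta_{\rm L}(s)$ of memoryless hypothesis-aware policies. No learning phase is needed. At the smallest feasible budget that comparison can fail. Take binary alphabets, $d(x,y)=x+\mathbf 1\{x\ne y\}$, $p_{X|h_0}(1)=1/4$, $p_{X|h_1}(1)=3/4$, and $s=3/4$. An unaware policy must release $Y^n=X^n$, so $\theta_{\rm M}(s)>0$. An aware policy can turn each $0$ into a $1$ with probability $2/3$ under $h_0$, so $\theta_{\rm L}(s)=0$.
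\end{remark}

\section{Data Management against a Bayesian Adversary}
The Chernoff information is $\Ch(P,Q)\triangleq\max_{0\le\tau\le1}\Ch_\tau(P,Q)$, where $\Ch_\tau(P,Q)\triangleq-\log\sum P^\tau Q^{1-\tau}$ and the sum runs over the common support. Define
\begin{equation*}
\alpha(n,s)\triangleq\sup_{(P,Q)}\sum_{y^n}\min\{p_0P(y^n),p_1Q(y^n)\},\qquad
\mu(s)\triangleq\inf_{k\ge1}\ \inf_{(P,Q)}\frac1k\Ch(P,Q),
\end{equation*}
over admissible $n$-slot and $k$-slot pairs, respectively. Thus $\alpha(n,s)$ is the Bayes error probability that the MU can force. The identity below is \cite[Theorem 4]{log19}.

\begin{theorem}
\label{thm:bayes}
For every feasible $s$,
\begin{equation}
\lim_{n\to\infty}\frac1n\log\frac1{\alpha(n,s)}=\mu(s).
\label{eq:bayes}
\end{equation}
Both sides are zero unless $s=s_0=s_1$.
\end{theorem}

\begin{IEEEproof}
As in \cite{log19}, the inequality $\min\{a,b\}\le a^\tau b^{1-\tau}$ gives
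\begin{equation}
\alpha(n,s)\le e^{-n\mu(s)}.
\label{eq:chernoff}
\end{equation}
If $s>s_1$, the coin toss gives $Q\ge\eta P$. If $s>s_0$, the same construction with the hypotheses exchanged gives $P\ge\eta Q$. In either case $\alpha(n,s)\ge\eta p_0$ for all $n$. By (\ref{eq:chernoff}) and $\mu(s)\ge0$, both sides of (\ref{eq:bayes}) vanish.

Now let $s=s_0=s_1$. A policy is then admissible exactly when it almost surely releases only nearest letters. Take an admissible $k$-slot pair with $c=\Ch(P,Q)<\infty$. Run its policy independently on $l=\lceil n/k\rceil$ blocks and stop after $n$ slots, which is admissible. Discarding observations cannot lower the Bayes error, so
\begin{equation*}
\alpha(n,s)\ge p_0\sum\min\{P^{\otimes l},Q^{\otimes l}\}.
\end{equation*}
Let $\tau$ attain $c$, let $R$ be the pmf $e^cP^\tau Q^{1-\tau}$ on the common support, and let $m=\Ex_R[\log(P/Q)]$. The derivative of $\Ch_\tau(P,Q)$ at this $\tau$ is $-m$. Maximality gives $m\ge0$ if $\tau<1$, and $m\le0$ if $\tau>0$. Hence
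\begin{equation*}
\KL(R\|P)=c-(1-\tau)m\le c,\qquad\KL(R\|Q)=c+\tau m\le c.
\end{equation*}
For $r>c$, the weak law of large numbers shows that $\min\{P^{\otimes l},Q^{\otimes l}\}\ge e^{-lr}R^{\otimes l}$ on a set whose $R^{\otimes l}$-probability tends to one. So $\alpha(n,s)\ge p_0e^{-lr}(1-o(1))$, and the upper limit of the exponent is at most $c/k$. Taking the infimum over $k$ and $(P,Q)$, and using (\ref{eq:chernoff}), proves (\ref{eq:bayes}).
\end{IEEEproof}

\section{Application to Smart Meters}
In the smart meter model of \cite{log19,log17}, $\mathcal X\subseteq\mathcal Y\subset[0,\infty)$, $d(x,y)=x-y$, and $s>0$, and policies must also satisfy $Y_i\le X_i$. This extra constraint can forbid the imitation that led to (\ref{eq:dom}). The second part of the proof of Theorem \ref{thm:np} applies instead.

\begin{corollary}
In the smart meter model, (\ref{eq:upper}), (\ref{eq:lower}), and (\ref{eq:bayes}) hold for every $s>0$, and $\mu(s)=0$.
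\end{corollary}

\begin{IEEEproof}
Put $f(x)=x$, and choose $\eta\in(0,1)$ with $\eta d_{\max}\le s$. Let $W$ release $x$ with probability $1-\eta$, and a uniformly chosen letter $y\le x$ otherwise. Then $W$ meets the budget. Fact (a) holds because $W$ gives positive probability to every permitted letter, and fact (b) holds by (\ref{eq:ac}). The proof for $s=s_1$ used that equality only to obtain (a), and all policies built there respect $Y_i\le X_i$. So (\ref{eq:upper}) and (\ref{eq:lower}) follow.

For (\ref{eq:bayes}), toss one coin under either hypothesis. Release $\min\mathcal Y$ throughout with probability $\eta$, and release $X^n$ otherwise. Then $P$ and $Q$ give mass at least $\eta$ to the same sequence, so $\alpha(n,s)\ge\eta p_0$. By (\ref{eq:chernoff}), both sides of (\ref{eq:bayes}) are zero.
\end{IEEEproof}

\begin{remark}
Here $\theta(s)$ can be positive on an interval of budgets. Let $\mathcal X=\mathcal Y=\{0,2\}$, $a=p_{X|h_0}(2)$, and $b=p_{X|h_1}(2)$, and let $N$ count the nonzero letters of $Y^n$. For every admissible pair and $\lambda>0$, Jensen's inequality and the two constraints give
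\begin{equation*}
\KL(P\|Q)\ge\lambda\Ex_P[N]-\log\Ex_Q[e^{\lambda N}]\ge n\left[\lambda(a-s/2)-\log(1-b+be^\lambda)\right].
\end{equation*}
If $s<2(a-b)$, the bracket is positive for small $\lambda$.
\end{remark}

\section{Conclusions}
Both exponent theorems of \cite{log19} have been proved for every feasible budget, with no external tool beyond the weak law of large numbers. The main simplification is that a constraint in expectation lets the MU falsify the entire record with a small probability that does not depend on its length. In the general model, this makes both exponents zero at every budget above the smallest feasible one. The same policy leaves the data unprotected with probability $1-\eta$, so a zero exponent is here only a weak privacy guarantee. The single-letter formulas of \cite{log19} for memoryless policies are not affected by this observation, since such policies cannot share a coin across slots.

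\end{document}
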